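# Resolving Degeneracy by Steepest Ascent and Closest Ascent: One Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd showed that two procedures, steepest ascent and closest ascent, resolve degeneracy at a vertex of a linear program after finitely many pivots, whichever blocking constraints are supplied to them. We prove both results by one short, self-contained argument, working as he does in exact arithmetic. Each procedure maintains a point in the cone of the basis rows, and we observe that the support of this point determines the direction to be tried. The point must therefore move after every pivot, and it has only finitely many possible positions. The proof also covers any mixture of the two procedures.

## 1 Introduction

At a degenerate vertex a simplex algorithm can change its basis indefinitely without moving. The classical remedies, such as the lexicographic rule of Dantzig, Orden, and Wolfe (1955), prescribe which blocking constraint enters the basis. This is inconvenient when the constraints are accessible only through an oracle that returns a blocking constraint of its own choosing.

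Boyd (1991) gave two procedures that accept any such answer. Steepest ascent projects the objective vector onto the cone of the basis rows at every iteration. Closest ascent moves along a line toward the objective vector and projects only to break a tie. His Theorems 1 and 2 state that these procedures are finite, and his Theorem 3 concerns the probability of a tie.

Both kinds of step have a history. Decreasing distance is the standard measure of progress in the nearest point methods of Lawson and Hanson (1974) and Wolfe (1976), whose search directions are least squares residuals. Leichner, Dantzig, and Davis (1993) use it to overcome degeneracy, and Dax (1997) proves Farkas' lemma by a related active set method. The step along a line is the parametric objective pivot of Gass and Saaty (1955), applied to degeneracy by Dantzig (1988) and by Magnanti and Orlin (1988). More recently, Kukharenko and Sanità (2023) bounded the number of consecutive degenerate pivots by a linear function, for a rule that is given an improving feasible direction and selects the blocking constraint itself.

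For steepest ascent alone, the classical distance argument is already short. The difficulty lies in closest ascent, where the two kinds of step are interleaved, and for which the only proof we know is Boyd's. That proof builds on his proof for steepest ascent, follows the facet normals through a pivot, and distinguishes cases according to the kinds of step taken in two consecutive iterations. (References to his work are to the 1991 report. We have not been able to consult the 1995 journal version.)

In this paper we remove that case analysis. We retain the distance to the objective vector as the measure of progress and add one observation: *both kinds of step choose their direction by the same formula, which depends only on the support of the current point.* If the point stood still after a pivot, the procedure would propose the very direction that the new basis excludes. This settles all the cases at once, and steepest ascent needs no separate proof. Beyond linear algebra and differentiation of a quadratic, we use only that a nonempty closed convex set has a unique point nearest to a given point.

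## 2 Background

Let $\bar x$ be a vertex of the linear program

$$(P)\qquad \max\ cx \quad \text{s.t.}\quad Ax\le b,$$

where $A$ is a real $m\times n$ matrix of rank $n$. Juxtaposition of vectors denotes the inner product, and distances are euclidean. An *ascent direction* is a vector $d$ such that $cd>0$ and $\bar x+\theta d$ is feasible for some $\theta>0$. The constraints are reached through an oracle for the following problem.

**Problem STEP:** Given $d$, compute $\hat\theta=\sup\{\theta\ge 0: A(\bar x+\theta d)\le b\}$. If $\hat\theta$ is finite, also return a row $a^r$ whose constraint is violated by $\bar x+\theta d$ for all $\theta>\hat\theta$.

In particular, when $\hat\theta=0$ the row returned is active at $\bar x$ and satisfies $da^r>0$. Nothing else is assumed about how it is chosen.

A *basis* is a set $B=\{a^1,\dots,a^n\}$ of linearly independent rows of $A$ that are active at $\bar x$. Every vector has a unique expansion in $B$, and $\operatorname{cone}(B)$ consists of the vectors whose coefficients are nonnegative. The *support* of a point of $\operatorname{cone}(B)$ is the set of rows with positive coefficient. The edge direction $\gamma^k$ is defined by $\gamma^ka^k=-1$ and $\gamma^ka^i=0$ for $i\ne k$. Thus the coefficient of $a^k$ in a vector $a$ is $-\gamma^ka$.

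For a set $S$ of rows, we write $c_S$ for the component of $c$ orthogonal to $\operatorname{span}(S)$.

## 3 Mixed Ascent

We state the two procedures as a single algorithm with a choice in step 2.

**Algorithm Mixed**

*Given:* A basis $B$ and any point $p\in\operatorname{cone}(B)$.

*Purpose:* Find an ascent direction or certify that $\bar x$ is optimal.

1. If $c\in\operatorname{cone}(B)$, stop; $\bar x$ is optimal.

2. Make one of the following moves, and let $S$ be the support of the new $p$.

   *Projection.* Replace $p$ by the point of $\operatorname{cone}(B)$ nearest to $c$, and put $d=c-p$.

   *Line move.* Replace $p$ by the point of $\operatorname{cone}(B)\cap[p,c]$ nearest to $c$. This move is allowed only if that point has exactly one zero coefficient, say that of $a^k$. Put $d=\gamma^k$.

3. Solve problem STEP for $d$. If $\hat\theta>0$, stop; $d$ is an ascent direction.

4. Choose any $a^s\in B\setminus S$ whose replacement by $a^r$ leaves $B$ linearly independent. Make this replacement and go to step 1.

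Boyd's algorithm Ascent (steepest ascent) always projects. His algorithm Close (closest ascent) starts in the interior of the cone and makes the line move whenever it is allowed. In his notation $p$ is $a^0$, the rows of $B\setminus S$ are indexed by $I_0$, and the line move is the case $|K|=1$. His two optimality tests, $a^0=c$ and $\hat\alpha\ge1$, each say that $c\in\operatorname{cone}(B)$, so we have collected them in step 1.

The following lemma is the only place where the two rules for choosing $d$ are examined.

**Lemma 1** *After either move, $c_S\neq0$, the direction $d$ is a positive multiple of $c_S$, and $da\le0$ for all $a\in B$.*

**Proof.** Since step 1 did not stop, $p\ne c$.

After a projection, $p+ta$ lies in the cone for $a\in B$ and $t\ge0$, and also for small $t<0$ if $a\in S$. The derivative of $\|c-p-ta\|^2$ at $t=0$ is $-2da$, so $da\le0$ on $B$ and $da=0$ on $S$. Since $c-d=p\in\operatorname{span}(S)$, we have $c_S=d\ne0$.

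After a line move, $d=\gamma^k$ is nonpositive on $B$ and normal to the hyperplane $\operatorname{span}(S)$, so $c_S=(dc/\|d\|^2)\,d$. For small $t>0$ the point $p+t(c-p)$ lies outside the cone, while its coefficients on $S$ are still positive. Its remaining coefficient, $-t\,dc$, is therefore negative, and $dc>0$. $\square$

**Theorem 1** *For any starting basis and point, any allowed choices in steps 2 and 4, and any answers of the oracle, algorithm Mixed stops after finitely many iterations with an ascent direction or a certificate that none exists. In particular, this holds for algorithms Ascent and Close.*

**Proof.** We first check that the steps are valid. A stop in step 1 expresses $c$ as a nonnegative combination of active rows, so $c(x-\bar x)\le0$ for every feasible $x$. A stop in step 3 gives a feasible direction, and $cd>0$ by Lemma 1 because $c\,c_S=\|c_S\|^2>0$. Otherwise $a^r$ is active and $da^r>0$, so $a^r\notin\operatorname{span}(S)$. The expansion of $a^r$ in $B$ then involves some $a^s\notin S$, which is a valid choice in step 4. Every valid choice keeps $S$ in the basis, so $p$ lies in the new cone and has the same support there.

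Next we show that the points produced in step 2 are all distinct. A move selects the unique point nearest to $c$ in a closed convex set containing $p$. Hence it either brings $p$ strictly closer to $c$ or leaves $p$ fixed. If a move that follows a pivot left $p$ fixed, then $S$ would be unchanged, and by Lemma 1 so would $d$, up to a positive factor. But $da^r>0$ and $a^r$ now belongs to $B$, contrary to Lemma 1. So the distance to $c$ decreases strictly from each of these points to the next.

Finally, only finitely many points can be produced. Let $q$ be the result of the latest projection, or the starting point if there has been none. There are finitely many bases, and hence finitely many possibilities for $q$. After each move, $p$ lies on the segment $[q,c]$ and in $\operatorname{span}(S)$. This subspace does not contain $c$, so it meets the segment in no other point. Thus $p$ is determined by the pair $(q,S)$, and there are finitely many such pairs. $\square$

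## 4 Closest Ascent

The attraction of algorithm Close is that a random start makes projections unnecessary. For completeness we include this fact, using Boyd's dimension count.

**Theorem 2** *Fix $c$ and finitely many subspaces $U_j\subseteq\mathbb R^n$ of dimension at most $n-2$. If $p_0$ is drawn from a distribution with a density, then with probability 1 the half-open segment $[p_0,c)$ meets no $U_j$. Consequently, for any fixed linear program and starting basis, if the starting point is drawn from a density on the initial cone, then with probability 1 algorithm Close, as stated in Section 3, never projects.*

**Proof.** If $(1-\alpha)p_0+\alpha c\in U_j$ with $\alpha<1$, then $p_0\in U_j+\mathbb Rc$. These are finitely many proper subspaces, so their union has probability 0.

For the second claim, let the $U_j$ be the spans of the sets of at most $n-2$ rows of $A$. Up to the first projection, every point proposed by a line move lies on $[p_0,c)$. It also lies on the boundary of the current cone, so it has a zero coefficient. A second zero coefficient would place it in some $U_j$. With probability 1, therefore, the line move is always allowed. $\square$

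Taking the $U_j$ to be the pairwise intersections of distinct hyperplanes through the origin gives Boyd's Theorem 3, with one necessary correction. The endpoint $c$ must be excluded, since it may itself lie on two of the hyperplanes. This does not affect the algorithm, which stops in step 1 as soon as $c$ lies in the cone.

## 5 Conclusions

Steepest ascent and closest ascent are finite for the same reason. The support of the current point determines the direction, and a pivot preserves that support while excluding that direction. Since the argument never asks which kind of move came before, a projection may be inserted at any iteration without endangering termination.

The proof gives no polynomial bound on the number of pivots. It also does not apply to steepest edge, whose finiteness Boyd left open. Hall and McKinnon (2004) have since given a linear program in standard form on which that rule cycles.
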